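\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ups}{\Phi^{\downarrow}}
\newcommand{\los}{\Phi^{\uparrow}}

\title{The min/max regret relative to a percentile of the actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the min/max value of the percentile version of
decision-theoretic online learning. With losses in $[-1,1]$, a known
horizon $T$ and divisible actions, the optimal regret relative to the top
$\eps$ percentile is $c(\eps)\sqrt T+O(1)$ for every fixed $\eps\in(0,1)$.
For $\eps\le1/2$ the constant $c(\eps)$ is the mean of the top $\eps$
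fraction of the standard normal distribution. For $\eps\ge1/2$ it is
$(1-\eps)\sqrt{8/\pi}$. Earlier upper and lower bounds agreed only in the
limit $\eps\to0$. For the regret to the $k$'th best of $N$ actions,
$c(k/N)$ is the exact constant when $k\ge N/2$, and is correct to within a
factor $\sqrt{1-(2k+1)^{-2}}$ for all other $k$ and $N$. The strategies of
both players are explicit. We also show that no learner is optimal for all
percentiles at once.
\end{abstract}

\section{Introduction}

In decision-theoretic online learning (DTOL)~\cite{FS97} a learner
repeatedly spreads a unit of weight over a set of actions, after which an
adversary assigns a loss to each action (Figure~\ref{fig:DTOL}). We take
the actions to form a probability space $(\Omega,\mu)$, and write $\mu[X]$
for $\int X\,d\mu$. Two cases are of interest. In the \emph{finite} case
$\mu$ is uniform over $N$ actions. In the \emph{divisible} case, which is
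the setting of Freund~\cite{Freund21}, every measurable set of actions can
be split into two parts of equal measure.

\begin{figure}[ht!]
\framebox{
\begin{minipage}[t]{6.2in}
Set $R^0\equiv0$. For $i=1,\ldots,T$:
\begin{enumerate}
\item The learner picks measurable weights $P_i:\Omega\to[0,\infty)$ with
  $\mu[P_i]=1$.
\item The adversary picks measurable losses $l_i:\Omega\to[-1,1]$.
\item The learner loses $\ell_i=\mu[P_i\,l_i]$.
\item The regret to action $\omega$ becomes
  $R^i(\omega)=R^{i-1}(\omega)+\ell_i-l_i(\omega)$.
\end{enumerate}
\end{minipage}}
\caption{The DTOL game.\label{fig:DTOL}}
\end{figure}

When actions are plentiful it is natural to compare the learner to a
percentile of them rather than to the single best one~\cite{CFH09}.

\begin{definition}[Percentile regret]
For $0<\eps<1$ let $R^T_\eps=\max\{r:\mu(R^T\ge r)\ge\eps\}$. The min/max
percentile regret is the infimum over learners of the supremum of
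$R^T_\eps$ over loss sequences. We denote it by $V_T(\eps)$ in the
divisible case. In the finite case with $\eps=k/N$, where $R^T_\eps$ is the
regret to the $k$'th best action, we denote it by $V_T(N,k)$.
\end{definition}

Freund~\cite{Freund21} set out to find min/max strategies for this game by
way of potential functions. For a convex final potential he bounds the
average potential from below by a random walk with steps $\pm1$, and from
above by a random walk with steps $\pm2$. He closes this gap in a modified
game, in which the steps shrink and the learner's loss is assumed to be at
most the square of the step. There Brownian motion is the optimal adversary
for every positive potential with four positive derivatives. This leaves
the value of the percentile game undetermined, for two reasons. DTOL places
no such restriction on the learner's loss, and Markov's inequality, which
converts an average potential into a percentile, is not tight for a normal
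distribution.

We determine that value in the unmodified game. Let $Z$ be a standard
normal variable, with density $f$ and distribution function $F$. Put
$I(p)=f(F^{-1}(p))$, with $I(0)=I(1)=0$, and define
\begin{equation}\label{eqn:c}
c(\eps)=\begin{cases}
I(\eps)/\eps=\E[Z\mid Z\ge F^{-1}(1-\eps)] & \mbox{if }0<\eps\le 1/2,\\[2pt]
(1-\eps)\sqrt{8/\pi} & \mbox{if }1/2\le\eps<1.
\end{cases}
\end{equation}
Our main result is that for every fixed $\eps$
\[
V_T(\eps)=c(\eps)\sqrt T+O(1).
\]
The following table compares $c(\eps)$ with the coefficients of $\sqrt T$
that are forced by Brownian motion and guaranteed by tuned exponential
weights.
\begin{center}
\begin{tabular}{l|rrrrrr}
$\eps$ & 0.01 & 0.1 & 0.25 & 0.5 & 0.75 & 0.9\\ \hline
Brownian adversary, $F^{-1}(1-\eps)$ & 2.326 & 1.282 & 0.674 & 0 & $-0.674$ & $-1.282$\\
min/max value, $c(\eps)$ & 2.665 & 1.755 & 1.271 & 0.798 & 0.399 & 0.160\\
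exponential weights, $\sqrt{2\ln(1/\eps)}$ & 3.035 & 2.146 & 1.665 & 1.177 & 0.759 & 0.459
\end{tabular}
\end{center}

For $\eps\le1/2$ the learner uses a smoothed hinge potential whose origin
is chosen anew on each iteration. Moving the origin absorbs the learner's
own loss, and this removes the factor of two in the step size. The strategy
controls the \emph{average} regret over the top $\eps$ fraction of the
actions.

The harder part is to show that this average can be forced on the
\emph{worst} member of the top fraction. The adversary has to meet three
demands together. Every action must perform a random walk at full speed.
The level that separates the eventual top fraction from the other actions
must not fluctuate. Finally, all the actions that end above that level must
end at essentially the same point. Independent walks meet only the first
two demands. We meet all three with one coin toss per iteration. The top
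$\eps$ fraction moves with the coin, the next $\eps$ fraction moves against
it, and the remaining actions are split so as to hold the level in place. A
concavity argument shows that such a split always exists.

For $\eps>1/2$ there is no room for a second block of mass $\eps$, and the
value changes its form. Here the learner applies a V-shaped potential to
the worst $2(1-\eps)$ fraction of the actions and weighs the others
uniformly. Its weights are not monotone in the regret.

\section{Related work}

Percentile (or quantile) regret was introduced by Chaudhuri, Freund and
Hsu~\cite{CFH09}. Exponential weights tuned to $\eps$ and $T$ guarantees
$\sqrt{2T\ln(1/\eps)}$. Bounds of the same order, or nearly so, that hold
for all $\eps$ together appear
in~\cite{CFH09,CV10,LS14,KvE15,OP16,NBCOR21,HLP22}. Negrea et
al.~\cite{NBCOR21} proved a lower bound whose leading term as $\eps\to0$ is
$\sqrt{2T\ln(1/\eps)}$. Freund et al.~\cite{FHPQW26} give the lower bound
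$(\sqrt{2\ln(1/\eps)}-6)\sqrt T$ for $\eps<1/40$. These results leave a gap
proportional to $\sqrt T$ at every fixed $\eps$.

Exact constants have been studied mainly for the regret to the best of $N$
actions. They are known for $N=2$~\cite{Cover65}, $N=3$~\cite{GPS16,ABG17},
$N=4$~\cite{BEZ20} and, recently, $N=5$; see Calder and
Drenska~\cite{CD26}, who also show that for $N\ge6$ no fixed partition of
the ranks is globally optimal for the adversary. Bounds for general $N$ are
given in~\cite{KKW20}. A lower bound for $N$ actions is also a lower bound
for $V_T(1/N)$, so at $\eps=1/2$ our lower bound is Cover's. Adversaries
that split the actions by rank and toss a single coin go back to Gravin,
Peres and Sivan~\cite{GPS16}. Ours is of this type, with a split that
depends on the state.

Several of our tools are borrowed. Bounding a potential by a chord is the
basic step in drifting games~\cite{Schapire01,LS14,Freund21}. Minimizing an
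average potential over its origin gives the optimized certainty equivalent
of Ben-Tal and Teboulle~\cite{BT07}. For the hinge this is the formula of
Rockafellar and Uryasev~\cite{RU00} for a tail average, and it underlies
the bound of Lai and Robbins~\cite{LR76} on the maximum of dependent
variables. The quantity $I(p)\sqrt T$ is, by a theorem of Mertens and
Zamir~\cite{MZ77,DeMeyer98}, the asymptotic maximal variation of a
$[0,1]$-valued martingale that starts at $p$. In our game the corresponding
martingale is the probability that a given action ends in the top $\eps$
fraction. The main new ingredients are the adversary of
Section~\ref{sec:adversary} and the learner of
Section~\ref{sec:learner-large}.

\section{Main Results}

\begin{enumerate}
\item {\bf The value of the percentile game.}
\begin{theorem}\label{thm:divisible}
For divisible actions, every $T\ge1$ and every $0<\eps<1$,
\begin{equation}\label{eqn:main}
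c(\eps)\sqrt T-\frac12\ln\frac1\eps-8\;\le\;V_T(\eps)\;\le\;
c(\eps)\sqrt{T+\ln T+3}+1 .
\end{equation}
\end{theorem}

\item {\bf Finitely many actions.}
\begin{theorem}\label{thm:finite}
Let $1\le k<N$ and $\eps=k/N$.
\begin{enumerate}
\item If $k\ge N/2$ then both bounds in (\ref{eqn:main}) hold for
$V_T(N,k)$.
\item If $k<N/2$ then they hold for $V_T(N,k)$ once $2\sqrt T/k$ is
subtracted from the lower bound. Moreover, for fixed $N$ and $k$,
\begin{equation}\label{eqn:fixedk}
\liminf_{T\to\infty}\frac{V_T(N,k)}{\sqrt T}\;\ge\;
\sqrt{1-\frac1{(2k+1)^2}}\;\,c(k/N).
\end{equation}
\end{enumerate}
\end{theorem}
The factor in (\ref{eqn:fixedk}) exceeds $0.94$ for $k=1$, $0.97$ for $k=2$
and $0.995$ for $k=5$, whatever the value of $N$. It cannot be dropped: for
$N=3$, $k=1$ the constant is $\sqrt{32/(9\pi)}\approx1.064$~\cite{ABG17},
while $c(1/3)\approx1.091$. We do not determine the exact constant for
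fixed $k<N/2$.

\item {\bf Simultaneous regret bounds.} A simultaneous regret
bound~\cite{Freund21} limits, for every level, the fraction of actions to
which the regret reaches that level. The function $c$ is a continuous
decreasing bijection from $(0,1)$ to $(0,\infty)$, and its inverse is the
pointwise best such bound.
\begin{corollary}\label{cor:SRB}
For divisible actions and $r>0$, the min/max value of $\mu(R^T\ge r\sqrt T)$
converges to $c^{-1}(r)$ as $T\to\infty$.
\end{corollary}
No single learner attains the whole curve.
\begin{theorem}\label{thm:two}
Let the actions be divisible, and let $\eps<\eps'\le2\eps$ with $\eps'<1$.
Suppose that for infinitely many $T$ some learner guarantees both
$R^T_\eps\le r\sqrt T$ and $R^T_{\eps'}\le r'\sqrt T$. Then
\[
\E\min\{r,\;r'+2|Z|\}\;\ge\;c(\eps).
\]
In particular, no learner is asymptotically min/max for both $\eps$ and
$\eps'$.
\end{theorem}
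\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Potentials and scores are indexed by the number $n$ of iterations that
\emph{remain}. We write $x_+=\max(x,0)$ and $\delta=1-\eps$.

\medskip\noindent
{\bf Quantiles:} For a random variable $X$, let $q_X(s)$ be the least $r$
such that $X\le r$ with probability at least $s$. For integrable $X$ and
$0<p<1$ we use the standard identities~\cite{RU00}
\begin{equation}\label{eqn:tail}
\int_{1-p}^1q_X(s)\,ds=\min_u\big\{pu+\E(X-u)_+\big\}
=\max\big\{\E[X\chi]:0\le\chi\le1,\ \E\chi=p\big\}.
\end{equation}
If $\E\chi=p$, and $\chi=1$ when $X>m$ and $\chi=0$ when $X<m$, then $\chi$
attains the maximum and $u=m$ attains the minimum. For $X=Z$ the common
value is $I(p)$.

\medskip\noindent
{\bf Random walk:} $S_n$ is a sum of $n$ independent fair signs, and
$I_n(p)=\int_{1-p}^1q_{S_n}(s)\,ds$. Like $I$, the function $I_n$ is
concave, vanishes at $0$, and is symmetric about $1/2$. We have
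\begin{equation}\label{eqn:walk}
I_n(p)\le I_n(1/2)=\tfrac12\E|S_n|\le\tfrac12\sqrt n,
\qquad \max_s\Prob(S_n=s)\le 1/\sqrt n .
\end{equation}
The reflected walk driven by fair signs $\xi_1,\xi_2,\ldots$ is $H_0=0$,
$H_i=(H_{i-1}+\xi_i)_+$. The variable $H_T$ has the law of
$\max_{0\le i\le T}S_i$. By the reflection principle $H_T/\sqrt T$ converges
in law to $|Z|$, and
\begin{equation}\label{eqn:reflected}
\E H_T=\sum_{j\ge1}\big(\Prob(S_T\ge j)+\Prob(S_T\ge j+1)\big)
\ge\E|S_T|-\tfrac12 .
\end{equation}

\medskip\noindent
{\bf Normal approximation:} Tusn\'ady's lemma~\cite{BM89} states that $S_T$
and $Z$ can be coupled so that $|S_T-\sqrt TZ|\le2+Z^2/4$. Let
$\eps\le1/2$, $z=F^{-1}(1-\eps)$ and $c=c(\eps)$. Jensen's inequality gives
$e^{c^2}\le\E[e^{cZ}\mid Z\ge z]\le e^{c^2/2}/\eps$, and so
$\E[Z^2\mid Z\ge z]=1+zc\le1+c^2\le1+2\ln(1/\eps)$. Taking $\chi$ in
(\ref{eqn:tail}) to be the indicator of $Z\ge z$ we obtain
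\begin{equation}\label{eqn:tusnady}
\frac{I_T(\eps)}{\eps}\ge c(\eps)\sqrt T-\frac94-\frac12\ln\frac1\eps,
\qquad \E|S_T|\ge\sqrt{2T/\pi}-\frac94 ,
\end{equation}
where the second inequality is the case $z=0$, in which $1+zc=1$.

\section{Strategies for the learner}\label{sec:learner}

In this section $(\Omega,\mu)$ is an arbitrary probability space.

\subsection{Upper potentials with a moving origin}

Call a random variable $Y$ a \emph{step} if it has mean zero and takes its
values in an interval of length $2$.

\begin{definition}[Upper potential]
A sequence of convex functions $\phi_0,\phi_1,\ldots$ on $\reals$ is an
upper potential if $\E\phi_n(x+Y)\le\phi_{n+1}(x)$ for every $n$, every $x$
and every step $Y$.
\end{definition}

Upper potentials can be obtained by Gaussian smoothing, with a variance
that grows by slightly more than one per iteration.

\begin{lemma}\label{lemma:domination}
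Let $v>1$, let $Y$ be a step independent of $Z$, and let $\phi$ be convex
and Lipschitz. Then $\E\phi(\sqrt vZ+Y)\le\E\phi(\sqrt{v^+}Z)$, where
$v^+=v^2/(v-1)$.
\end{lemma}

Appendix~\ref{app:domination} contains the proof. Let $v_0=2$ and
$v_{n+1}=v_n^+=v_n+1+1/(v_n-1)$. Then $v_n\ge n+2$, and therefore
\begin{equation}\label{eqn:vT}
v_T\le2+T+\sum_{n=1}^T\frac1n\le T+\ln T+3 .
\end{equation}
By Lemma~\ref{lemma:domination}, the functions
$x\mapsto\E\phi(x+\sqrt{v_n}Z)$ form an upper potential whenever $\phi$ is
convex and Lipschitz.

Write $D\phi(x)=\frac12(\phi(x+1)-\phi(x-1))$. Both of our learners rest on
the following lemma.

\begin{lemma}\label{lemma:onestep}
Let $(\phi_n)$ be an upper potential and $\nu$ a finite measure on
$\Omega$. Let $R$ be bounded and $|l|\le1$. Fix $m\in\reals$ and put
$\kappa=\nu[D\phi_n(R-m)]$. Then
\[
\kappa m+\nu[\phi_n(R-l-m)]\;\le\;
\inf_u\big\{\kappa u+\nu[\phi_{n+1}(R-u)]\big\}-\nu[l\,D\phi_n(R-m)] .
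\]
\end{lemma}

\begin{proof}
Let $\bar\phi(x)=\frac12(\phi_n(x+1)+\phi_n(x-1))$. By convexity
\begin{equation}\label{eqn:chord1}
\phi_n(x-l)\le\bar\phi(x)-l\,D\phi_n(x).
\end{equation}
We also have, for every real $\theta$,
\begin{equation}\label{eqn:chord2}
\bar\phi(x)+\theta\,D\phi_n(x)\le\phi_{n+1}(x+\theta).
\end{equation}
Indeed, if $|\theta|\le1$ the left side equals $\E\phi_n(x+\theta+Y)$ for
the step $Y$ that equals $\pm1-\theta$ with probability $(1\pm\theta)/2$.
If $|\theta|>1$ the left side is at most $\phi_n(x+\theta)$ by convexity,
and $\phi_n\le\phi_{n+1}$ because $Y=0$ is a step.

Now set $x=R-m$ and $\theta=m-u$, integrate (\ref{eqn:chord1}) and
(\ref{eqn:chord2}) against $\nu$, and add them.
\end{proof}

\subsection{The learner for $\eps\le1/2$}\label{sec:learner-small}

Let $\phi_n(x)=\E(x+\sqrt{v_n}Z)_+$. The function $D\phi_n$ is continuous
and increases from $0$ to $1$. On iteration $i$, with $n=T-i$, the learner
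plays
\begin{equation}\label{eqn:learner1}
P_i=\frac1\eps\,D\phi_n(R^{i-1}-m),\qquad
\mbox{where $m$ solves }\mu[D\phi_n(R^{i-1}-m)]=\eps .
\end{equation}

\begin{lemma}\label{lemma:learner1}
Strategy (\ref{eqn:learner1}) guarantees
$R^T_\eps\le\frac1\eps\int_{1-\eps}^1q_{R^T}(s)\,ds\le\sqrt{v_T}\,I(\eps)/\eps$.
\end{lemma}

\begin{proof}
Define the upper score $\ups_n(R)=\inf_u\{\eps u+\mu[\phi_n(R-u)]\}$. Take
$u=m+\ell_i$ and apply Lemma~\ref{lemma:onestep} with $\nu=\mu$:
\[
\ups_n(R^i)\le\eps\ell_i+\eps m+\mu[\phi_n(R^{i-1}-l_i-m)]
\le\eps\ell_i+\ups_{n+1}(R^{i-1})-\eps\mu[P_il_i]=\ups_{n+1}(R^{i-1}).
\]
Thus $\ups_0(R^T)\le\ups_T(0)=\sqrt{v_T}\,I(\eps)$. Since
$\phi_0(x)\ge x_+$, Equation~(\ref{eqn:tail}) gives the second inequality
of the lemma. The first holds because $\mu(R^T<R^T_\eps)\le\delta$, so that
$q_{R^T}(s)\ge R^T_\eps$ for all $s>\delta$.
\end{proof}

\subsection{The learner for $\eps>1/2$}\label{sec:learner-large}

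Let $w_n(x)=\E|x+\sqrt{v_n}Z|$, and flatten this function near zero:
\[
\psi_n(x)=w_n\big((|x|-1)_+\big)=\min_{|y|\le1}w_n(x-y).
\]
The function $\psi_n$ is even, convex and $1$-Lipschitz. Because of the
flat part it is nondecreasing on $[-1,\infty)$. The sequence $(\psi_n)$ is
an upper potential, since for every $|y|\le1$
\[
\E\psi_n(x+Y)\le\E w_n(x-y+Y)\le w_{n+1}(x-y).
\]

For a bounded $X$ on $\Omega$ let $\rho_X=q_X(2\delta)$. Let $a_X$ equal
$1$ where $X<\rho_X$, equal $0$ where $X>\rho_X$, and equal a constant in
$[0,1]$ where $X=\rho_X$, chosen so that $\mu[a_X]=2\delta$. So $a_X$
selects the lowest $2\delta$ fraction of the values of $X$. On iteration
$i$, with $n=T-i$ and $R=R^{i-1}$, the learner plays
\begin{equation}\label{eqn:learner2}
P_i=1+a_R\,D\psi_n(R-m),\qquad
\mbox{where $m\le\rho_R$ solves }\mu[a_R\,D\psi_n(R-m)]=0 .
\end{equation}
Such an $m$ exists: the integral is continuous in $m$, nonnegative for
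$m\le\inf R$, and nonpositive at $m=\rho_R$. The weights are nonnegative
because $|D\psi_n|\le1$.

\begin{lemma}\label{lemma:learner2}
Strategy (\ref{eqn:learner2}) guarantees
$R^T_\eps\le\delta\sqrt{8v_T/\pi}+2\delta$.
\end{lemma}

\begin{proof}
This time the upper score is
\[
\ups_n(X)=\mu[X]+\inf_u\mu[a_X\,\psi_n(X-u)] .
\]
Adding a constant to $X$ adds the same constant to the score.

Consider iteration $i$ and put $X=R-l_i$. We first show that updating the
selected set does not hurt:
\begin{equation}\label{eqn:swap}
\mu[a_X\,\psi_n(X-m)]\le\mu[a_R\,\psi_n(X-m)].
\end{equation}
Where $a_X>a_R$ we have $X\le\rho_X$ and $R\ge\rho_R\ge m$, hence
$m-1\le X\le\rho_X$. Where $a_X<a_R$ we have $X\ge\rho_X$. If the first of
these sets is null then so is the second, as $\mu[a_X]=\mu[a_R]$, and
(\ref{eqn:swap}) is an equality. Otherwise $\rho_X\ge m-1$, and the
monotonicity of $\psi_n$ on $[-1,\infty)$ gives
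\[
(a_X-a_R)\big(\psi_n(X-m)-\psi_n(\rho_X-m)\big)\le0
\]
everywhere. Integrating proves (\ref{eqn:swap}).

Next apply Lemma~\ref{lemma:onestep} with $d\nu=a_R\,d\mu$, for which
$\kappa=0$. Together with (\ref{eqn:swap}) it gives
\[
\ups_n(X)\le\ups_{n+1}(R)-\mu[l_i]-\mu[l_i\,a_R\,D\psi_n(R-m)]
=\ups_{n+1}(R)-\ell_i .
\]
As $R^i=X+\ell_i$, the score does not increase, and
$\ups_0(R^T)\le\ups_T(0)=2\delta\,w_T(0)=\delta\sqrt{8v_T/\pi}$.

Finally let $q=q_{R^T}$. Since $\psi_0(x)\ge|x|-1$,
\[
\ups_0(R^T)+2\delta\;\ge\;\int_0^1q+\inf_u\int_0^{2\delta}|q-u|
\;\ge\;\int_0^1q+\int_\delta^{2\delta}q-\int_0^\delta q
\;=\;\int_\delta^1q+\int_\delta^{2\delta}q .
\]
The last two intervals have total length one, and $q\ge R^T_\eps$ on both.
\end{proof}

Lemmas~\ref{lemma:learner1} and~\ref{lemma:learner2}, with (\ref{eqn:vT}),
prove the upper bounds in Theorems~\ref{thm:divisible}
and~\ref{thm:finite}.

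\section{Strategies for the adversary}\label{sec:adversary}

We work with $N$ actions and $\eps=k/N$, and pass to divisible actions at
the end. The \emph{gain} of an action is the negative of its loss. On each
iteration the adversary sorts the cumulative gains as
$x_1\ge\cdots\ge x_N$, breaking ties arbitrarily. With $K=\min(2k,N)$, the
ranks form three blocks:
\[
A=\{1,\ldots,k\},\qquad B=\{k+1,\ldots,K\},\qquad C=\{K+1,\ldots,N\}.
\]
Figure~\ref{fig:adversary} defines the strategy up to the choice of a cut,
which is made in Section~\ref{sec:lower-score}.

\begin{figure}[ht!]
\framebox{
\begin{minipage}[t]{6.2in}
On each iteration:
\begin{enumerate}
\item Choose a \emph{cut} $J\in\{K,\ldots,N\}$, as a function of the
  iteration and of $x$.
\item Set $\sigma^J_j=-1$ for $k<j\le J$, and $\sigma^J_j=+1$ for all other
  ranks $j$.
\item Toss a fair coin $\xi\in\{-1,+1\}$ and give gain $\xi\sigma^J_j$ to
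  the action of rank $j$.
\end{enumerate}
\end{minipage}}
\caption{The block adversary.\label{fig:adversary}}
\end{figure}

Against this adversary every learner has expected loss zero. Its regret to
the $k$'th best action is $\sum_i\ell_i+x_k(T)$, where $x(i)$ is the sorted
vector after $i$ iterations. Therefore
\begin{equation}\label{eqn:yao}
V_T(N,k)\ge\E\,x_k(T).
\end{equation}
Note that all the cumulative gains are integers of the same parity.

\subsection{The two leading blocks stay narrow}

Actions keep entering and leaving the blocks $A$ and $B$. Nevertheless
neither block spreads out.

\begin{lemma}\label{lemma:narrow}
For any choice of cuts, after every iteration $i$,
\[
x_1-x_k\le2,\qquad x_{k+1}-x_K\le2,\qquad x_k-x_{k+1}\le2H_i+2,
\]
where $H$ is the reflected walk driven by the adversary's coins.
\end{lemma}

\begin{proof}
We use induction, starting from $x=0$. Let $x'$ be the sorted vector after
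one more iteration. As each action moves by one, $|x'_j-x_j|\le1$ for all
$j$.

If $\xi=+1$ then block $A$ moves up rigidly and remains on top. Every other
action ends at or below $\max(x_{k+1}-1,x_K+1)=x_K+1$. So
$x'_{k+1}\le x_K+1\le x'_K+2$.

If $\xi=-1$ then every action ends at or below
$\max(x_1-1,x_{k+1}+1)\le x_k+1$. So $x'_1\le x_k+1\le x'_k+2$. The $K$
actions of $A\cup B$ end at or above $\min(x_k-1,x_K+1)$, and hence
\[
x'_{k+1}\le\min(x_k+1,\,x_{k+1}+1)\le\min(x_k+1,\,x_K+3)\le x'_K+2 .
\]

The gap $G=x_k-x_{k+1}$ is even and grows by at most $2$. If $G\ge2$ and
$\xi=-1$ then $A$ remains on top and the gap shrinks by $2$. So in all
cases $G'\le\max(G+2\xi,2)$, which preserves the bound $G\le2H_i+2$.
\end{proof}

Let $\bar x_A$ be the average of $x_1,\ldots,x_k$. By the lemma
$x_k\ge\bar x_A-2$, so it remains to bound $\E\,\bar x_A(T)$ from below.

\subsection{The case $k\ge N/2$}

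Here $C$ is empty and $J=N$. Let $\Delta$ be the average gain in $A$ minus
the average gain in $B$. An iteration adds $2\xi$ to $\Delta$. Sorting can
then only increase it, and leaves it nonnegative. Hence
$\Delta(T)\ge2H_T$. Also, $\bar x_A$ equals $\delta\Delta$ plus the average
of all $N$ gains, and that average has expectation zero. Using
(\ref{eqn:reflected}), (\ref{eqn:tusnady}) and $2\delta\le1$,
\begin{equation}\label{eqn:lower-large}
\E\,x_k(T)\ge2\delta\,\E H_T-2\ge c(\eps)\sqrt T-5 .
\end{equation}
With (\ref{eqn:yao}) this completes the proof of
Theorem~\ref{thm:finite}(a).

\subsection{A balancing cut exists}

From now on $k<N/2$. In the next lemma, $p_j$ should be thought of as the
probability that the action of rank $j$ finishes among the top $k$, and
$M(p_j)$ as the sensitivity of that probability to the action's next gain.
The lemma finds a cut for which the sensitivities nearly cancel.

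\begin{lemma}\label{lemma:balance}
Let $M:[0,1]\to[0,\infty)$ be concave, with $M(0)=0$ and $M(p)=M(1-p)$. Let
$1\ge p_1\ge\cdots\ge p_N\ge0$ sum to $k$, and let $\bar p_A,\bar p_B$ be
their averages over $A$ and $B$. Suppose that
\begin{equation}\label{eqn:jensen-gap}
\frac1k\sum_{j\in A}M(p_j)\ge M(\bar p_A)-\gamma,\qquad
\frac1k\sum_{j\in B}M(p_j)\ge M(\bar p_B)-\gamma .
\end{equation}
Then for some cut $J$ the sum $b(J)=\sum_j\sigma^J_jM(p_j)$ satisfies
\[
|b(J)|\le\max\{k\gamma,\;M(p_{2k+1})\}.
\]
In addition, $M(p_{2k+1})\le\frac1{2k+1}\sum_jM(p_j)+\gamma$.
\end{lemma}

\begin{proof}
Let $W_A,W_B,W_C$ be the sums of $M(p_j)$ over the three blocks. By
Jensen's inequality $W_A\le kM(\bar p_A)$ and $W_B\le kM(\bar p_B)$; in
particular $\gamma\ge0$. Put $r=\frac1k\sum_{j\in C}p_j$, so that
$\bar p_A+\bar p_B+r=1$.

Since $\bar p_B\le\bar p_A\le1-\bar p_B$, concavity and symmetry give
$M(\bar p_A)\ge M(\bar p_B)$. Therefore
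\[
b(2k)=W_A-W_B+W_C\ge-k\gamma .
\]
For the other extreme, note that $M(p)/p$ is nonincreasing and that
$p_j\le\bar p_B$ for $j\in C$. If $\bar p_B>0$ it follows that
\[
M(\bar p_A)=M(\bar p_B+r)\le M(\bar p_B)+r\,\frac{M(\bar p_B)}{\bar p_B}
\le M(\bar p_B)+\frac{W_C}k .
\]
If $\bar p_B=0$ then $r=0$, and the two ends of this chain are both zero.
In either case
\[
b(N)=W_A-W_B-W_C\le k\gamma .
\]
If $b(2k)\le0$ take $J=2k$, and if $b(N)\ge0$ take $J=N$. Otherwise $b$
changes sign. The function $M$ is nondecreasing on $[0,1/2]$ and
$p_{2k+1}\le\bar p_B\le1/2$, so consecutive values of $b$ differ by at most
$2M(p_{2k+1})$. One of the two values next to the sign change is then as
required.

The last claim follows from
\[
\sum_jM(p_j)\ge2kM(\bar p_B)-2k\gamma+M(p_{2k+1})
\ge(2k+1)M(p_{2k+1})-2k\gamma. \qedhere
\]
\end{proof}

\subsection{The lower score}\label{sec:lower-score}

Define
\[
\los_n(x)=\min_u\Big\{ku+\sum_{j=1}^N\E(x_j+S_n-u)_+\Big\}.
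\]
By (\ref{eqn:tail}), $\los_0(x)=k\bar x_A$ and $\los_T(0)=NI_T(\eps)$.

\begin{lemma}\label{lemma:lower-step}
Suppose that $n\ge1$ iterations remain and that the block adversary has
reached $x$. There is a cut $J$ for which
\[
\E_\xi\,\los_{n-1}(x+\xi\sigma^J)\;\ge\;\los_n(x)-k\,n^{-3/2}-n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Choose an integer $m$ of the same parity as $x_j+n$, and a number
$\alpha\in[0,1]$, so that
\[
p_j=\E\,\chi(x_j+S_n),\qquad
\chi(y)=\mathbf 1\{y>m\}+\alpha\mathbf 1\{y=m\},
\]
satisfy $\sum_jp_j=k$. The $p_j$ are nonincreasing in $j$. Applying
(\ref{eqn:tail}) to $x_j+S_n$ with $j$ uniformly random shows that $u=m$
attains the minimum in $\los_n(x)$.

\medskip\noindent
{\bf Choosing the cut.} We check (\ref{eqn:jensen-gap}) for $M=I_n$ and
$\gamma=1/(2\sqrt n)$. By Lemma~\ref{lemma:narrow} and parity, the gains in
block $A$ lie in a set $\{y,y+2\}$. With $s=m-y$, the corresponding values
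of $p_j$ are
\[
p=\Prob(S_n>s)+\alpha\Prob(S_n=s),\qquad
p'=\Prob(S_n\ge s)+\alpha\Prob(S_n=s-2).
\]
By (\ref{eqn:walk}), $p'-p\le1/\sqrt n$. On $[p,p']$ the slope of $I_n$
takes only the values $s$ and $s-2$, so there $I_n$ is a linear function
plus a $1$-Lipschitz function. The gap in Jensen's inequality is therefore
at most $\frac1k\sum_{j\in A}|p_j-\bar p_A|\le(p'-p)/2\le\gamma$. The same
argument applies to $B$. By Lemma~\ref{lemma:balance} and (\ref{eqn:walk})
there is a cut for which $b=\sum_j\sigma^J_jI_n(p_j)$ satisfies
\begin{equation}\label{eqn:b}
2|b|\le k/\sqrt n+\sqrt n .
\end{equation}

\medskip\noindent
{\bf The effect of one toss.} By (\ref{eqn:tail}),
$\E[S_n\chi(x_j+S_n)]=I_n(p_j)$. Each of the $n$ signs in $S_n$ contributes
equally to this expectation, so for $e=\pm1$
\begin{equation}\label{eqn:sensitivity}
\E\,\chi(x_j+e+S_{n-1})=p_j+e\,I_n(p_j)/n .
\end{equation}
For a fixed value of $\xi$ let $Y_j=x_j+\xi\sigma^J_j+S_{n-1}$ and
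$U_\xi(u)=ku+\sum_j\E(Y_j-u)_+$. Then
\[
\los_{n-1}(x+\xi\sigma^J)=\min_uU_\xi(u),\qquad
\tfrac12\big(U_{+1}(m)+U_{-1}(m)\big)=\los_n(x).
\]
We have $(y-u)_+\ge(y-u)\chi(y)=(y-m)_++(m-u)\chi(y)$. Also
$\sum_j\E\chi(Y_j)=k+\xi b/n$ by (\ref{eqn:sensitivity}). It follows that
\begin{equation}\label{eqn:tangent}
U_\xi(u)\ge U_\xi(m)+(m-u)\,\xi b/n .
\end{equation}

\medskip\noindent
{\bf The minimizer moves by at most two.} The variables $Y_j$ and $x_j+S_n$
can be coupled so that they differ by at most $2$. Hence
\[
\sum_j\Prob(Y_j>m+2)\le\sum_j\Prob(x_j+S_n>m)\le k
\le\sum_j\Prob(x_j+S_n\ge m)\le\sum_j\Prob(Y_j\ge m-2).
\]
This says that the convex function $U_\xi$ is nondecreasing on
$[m+2,\infty)$ and nonincreasing on $(-\infty,m-2]$. So
(\ref{eqn:tangent}) gives $\min_uU_\xi(u)\ge U_\xi(m)-2|b|/n$. Average over
$\xi$ and use (\ref{eqn:b}).
\end{proof}

\begin{proof}[Proof of the remaining lower bounds]
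Let the adversary use the cuts of Lemma~\ref{lemma:lower-step}. Summing
over $n=1,\ldots,T$ gives $k\,\E\bar x_A(T)\ge NI_T(\eps)-3k-2\sqrt T$. By
Lemma~\ref{lemma:narrow} and (\ref{eqn:tusnady}),
\begin{equation}\label{eqn:lower-small}
\E\,x_k(T)\;\ge\;\frac{I_T(\eps)}\eps-5-\frac{2\sqrt T}k
\;\ge\;c(\eps)\sqrt T-\frac12\ln\frac1\eps-8-\frac{2\sqrt T}k .
\end{equation}
With (\ref{eqn:yao}) this proves the first claim of
Theorem~\ref{thm:finite}(b). Inequality (\ref{eqn:fixedk}) is proved in
Appendix~\ref{app:fixedk}.

For Theorem~\ref{thm:divisible}, fix $T$ and any $\eps\in(0,1)$. Split
$\Omega$ into $N$ cells of equal measure, where $N$ is a large power of
two, and treat each cell as one action. With $k=\lceil\eps N\rceil$, the
regret $R^T_\eps$ is at least the regret to the $k$'th best cell. So
$V_T(\eps)\ge V_T(N,k)$. Now let $N\to\infty$ in (\ref{eqn:lower-large}) or
(\ref{eqn:lower-small}), using the continuity of $c$.
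\end{proof}

The block adversary never looks at the learner's weights, so the lower
bounds also hold, in expectation, for randomized learners. They hold as
well for binary prediction with absolute loss, scaled to $[0,2]$: read
$\sigma^J_j$ as the prediction of an expert and $\xi$ as the outcome.

\section{Simultaneous regret bounds}

\begin{proof}[Proof of Corollary~\ref{cor:SRB}]
We have $\mu(R^T\ge r\sqrt T)\ge\eps$ if and only if
$R^T_\eps\ge r\sqrt T$. By Theorem~\ref{thm:divisible}, for large $T$ the
learner can prevent this if $c(\eps)<r$, and cannot if $c(\eps)>r$.
\end{proof}

For $r\le\sqrt{2/\pi}$ the limit is $c^{-1}(r)=1-r\sqrt{\pi/8}$. For large
$r$, the expansion $f(z)/(1-F(z))=z+1/z+O(z^{-3})$ gives
$c^{-1}(r)\sim e\,(1-F(r))$. So in the far tail the optimal adversary
brings $e$ times as many actions above a given regret as Brownian motion
does.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
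Split $\Omega$ into $N$ equal cells, with $N$ so large that
$k=\lceil\eps N\rceil$ satisfies $T\le k<N$. Play the block adversary for
this $k$. By (\ref{eqn:lower-large}) and (\ref{eqn:lower-small}),
$\E\,x_k(T)\ge(c(\eps)-o(1))\sqrt T$.

Let $L=\sum_i\ell_i$. As $K\ge\eps'N$, the two guarantees imply
$L+x_k(T)\le r\sqrt T$ and $L+x_K(T)\le r'\sqrt T$. By
Lemma~\ref{lemma:narrow}, $x_k(T)-x_K(T)\le2H_T+4$. Therefore
\[
L+x_k(T)\le\min\{r\sqrt T,\;r'\sqrt T+2H_T+4\}.
\]
Take expectations, recall that $\E L=0$, divide by $\sqrt T$ and let
$T\to\infty$. This proves the inequality. Since $c(\eps')<c(\eps)$, it
fails at $(r,r')=(c(\eps),c(\eps'))$, and by continuity it fails in a
neighborhood of that point.
\end{proof}

We close by explaining why the learner of Section~\ref{sec:learner-large}
departs from the usual potential method. Let $\phi\ge0$ be convex and
strictly increasing, and suppose that a learner with divisible actions
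guarantees $\mu[\phi(R^T)]\le1$. Markov's inequality certifies
$R^T_\eps\le r$ when $\eps\phi(r)\ge1$. By Jensen's inequality, the same
$r$ then bounds the average regret over the top $\eps$ fraction. The random
walk adversary of~\cite{Freund21} forces that average to be
$I_T(\eps)/\eps$. So a certificate of this kind cannot give a constant
below $I(\eps)/\eps$. As $\eps\to1$ this is asymptotic to
$\delta\sqrt{2\ln(1/\delta)}$, which exceeds the min/max constant
$\delta\sqrt{8/\pi}$ by an unbounded factor.

\begin{thebibliography}{99}
\small
\bibitem{ABG17} Y.~Abbasi-Yadkori, P.~Bartlett and V.~Gabillon. Near minimax
optimal players for the finite-time 3-expert prediction problem.
\emph{NIPS}, 2017.
\bibitem{BEZ20} E.~Bayraktar, I.~Ekren and X.~Zhang. Finite-time 4-expert
prediction problem. \emph{Comm. Partial Differential Equations} 45, 2020.
\bibitem{BT07} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk
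measures: the optimized certainty equivalent. \emph{Math. Finance} 17, 2007.
\bibitem{BM89} J.~Bretagnolle and P.~Massart. Hungarian constructions from
the nonasymptotic viewpoint. \emph{Ann. Probab.} 17, 1989.
\bibitem{CD26} J.~Calder and N.~Drenska. On prediction from expert advice
with more than five experts. arXiv:2610.05186, 2026.
\bibitem{CFH09} K.~Chaudhuri, Y.~Freund and D.~Hsu. A parameter-free hedging
algorithm. \emph{NIPS}, 2009.
\bibitem{CV10} A.~Chernov and V.~Vovk. Prediction with advice of unknown
number of experts. \emph{UAI}, 2010.
\bibitem{Cover65} T.~Cover. Behavior of sequential predictors of binary
sequences. \emph{Trans. Fourth Prague Conference on Information Theory},
1967.
\bibitem{DeMeyer98} B.~De Meyer. The maximal variation of a bounded
martingale and the central limit theorem. \emph{Ann. Inst. H. Poincar\'e
Probab. Statist.} 34:49--59, 1998.
\bibitem{Freund21} Y.~Freund. Optimal online learning using potential
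functions. arXiv:2106.10717, 2021.
\bibitem{FHPQW26} Y.~Freund, N.~Harvey, V.~Portella, Y.~Qi and Y.-X.~Wang. A
second order regret bound for NormalHedge. arXiv:2602.08151, 2026.
\bibitem{FS97} Y.~Freund and R.~Schapire. A decision-theoretic generalization
of on-line learning and an application to boosting. \emph{J. Comput. System
Sci.} 55, 1997.
\bibitem{GPS16} N.~Gravin, Y.~Peres and B.~Sivan. Towards optimal algorithms
for prediction with expert advice. \emph{SODA}, 2016.
\bibitem{Harge04} G.~Harg\'e. A convex/log-concave correlation inequality for
Gaussian measure and an application to abstract Wiener spaces.
\emph{Probab. Theory Related Fields} 130, 2004.
\bibitem{HLP22} N.~Harvey, C.~Liaw and V.~Portella. Continuous prediction
with experts' advice. arXiv:2206.00236, 2022.
\bibitem{KKW20} V.~Kobzar, R.~Kohn and Z.~Wang. New potential-based bounds
for prediction with expert advice. \emph{COLT}, 2020.
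\bibitem{KvE15} W.~Koolen and T.~van Erven. Second-order quantile methods for
experts and combinatorial games. \emph{COLT}, 2015.
\bibitem{LR76} T.~L.~Lai and H.~Robbins. Maximally dependent random
variables. \emph{Proc. Nat. Acad. Sci. USA} 73, 1976.
\bibitem{LS14} H.~Luo and R.~Schapire. A drifting-games analysis for online
learning and applications to boosting. \emph{NIPS}, 2014.
\bibitem{MZ77} J.-F.~Mertens and S.~Zamir. The maximal variation of a bounded
martingale. \emph{Israel J. Math.} 27:252--276, 1977.
\bibitem{NBCOR21} J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona and
D.~Roy. Minimax optimal quantile and semi-adversarial regret via
root-logarithmic regularizers. \emph{NeurIPS}, 2021.
\bibitem{OP16} F.~Orabona and D.~P\'al. Coin betting and parameter-free
online learning. \emph{NIPS}, 2016.
\bibitem{RU00} R.~T.~Rockafellar and S.~Uryasev. Conditional value-at-risk
for general loss distributions. \emph{J. Banking and Finance} 26, 2002.
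\bibitem{Schapire01} R.~Schapire. Drifting games. \emph{Machine Learning} 43,
2001.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lemma:domination}}\label{app:domination}

The density of $\sqrt vZ+Y$ is
\[
h(x)=(2\pi v)^{-1/2}\,e^{-x^2/(2v)}\;\E\,e^{xY/v-Y^2/(2v)} .
\]
The second derivative of the logarithm of the last factor is $v^{-2}$ times
the variance of $Y$ under a tilted law. That variance is at most $1$,
because $Y$ lies in an interval of length $2$. Hence
$(\ln h)''\le-1/v+1/v^2=-1/v^+$. If $h^+$ is the density of $\sqrt{v^+}Z$,
this says that $h/h^+$ is log-concave. The lemma is now the one-dimensional
case of an inequality of Harg\'e~\cite{Harge04}, and we include the short
argument.

The set $\{h\ge h^+\}$ is a closed interval, and $h-h^+$ integrates to zero
against every affine function. Suppose the interval is $[a,b]$ with $a<b$
finite, and let $\lambda$ be the affine function that agrees with $\phi$ at
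$a$ and $b$. Then $(\phi-\lambda)(h-h^+)\le0$ everywhere, and integrating
gives the claim. In every other case, either $h-h^+$ has constant sign or
$(x-a)(h(x)-h^+(x))$ has constant sign for some $a$. As the integral of
that function is zero, $h=h^+$. \qed

\section{Proof of Inequality (\ref{eqn:fixedk})}\label{app:fixedk}

Fix $N$ and $k<N/2$, and let $\lambda=1-(2k+1)^{-2}$. We use the block
adversary with a smooth lower score, for which the cost of an imbalance is
quadratic rather than linear. For $v\ge0$ define
\[
\Gamma_v(x)=\max\Big\{\sum_jp_jx_j+\sqrt v\sum_jI(p_j)\;:\;
p\in[0,1]^N,\ \sum_jp_j=k\Big\}.
\]
Then $\Gamma_0(x)=k\bar x_A$ and $\Gamma_v(0)=\sqrt v\,NI(k/N)$. We have
$I'=-F^{-1}$ and $I''=-1/I$. So for $v>0$ the maximizer is
$p_j=F((x_j-m)/\sqrt v)$, where $m$ is determined by $\sum_jp_j=k$.

Suppose $n$ iterations remain. Put $v=\lambda n$ and $v'=\lambda(n-1)$, let
$p$ be the maximizer for $\Gamma_v(x)$, and let $W=\sum_jI(p_j)$. By
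Lemma~\ref{lemma:narrow}, the numbers $F^{-1}(p_j)$ vary by at most
$2/\sqrt v$ within each of $A$ and $B$. As $|f'|\le1/4$, condition
(\ref{eqn:jensen-gap}) holds with $M=I$ and $\gamma=1/(2\sqrt v)$. The
adversary plays the cut given by Lemma~\ref{lemma:balance}. Write $\sigma$
for its sign vector and $b=\sum_j\sigma_jI(p_j)$. Then
$|b|\le W/(2k+1)+k\gamma$. Since also $|b|\le W$, we get
$b^2\le W^2/(2k+1)^2+2k\gamma W$, and therefore
\begin{equation}\label{eqn:variance}
\min_\theta\sum_jI(p_j)(\sigma_j-\theta)^2=W-\frac{b^2}W\ge\lambda W-2k\gamma .
\end{equation}

Fix $0<\eta<1/2$. Constants in $O(\cdot)$ below may depend on $\eta$ and
$N$, but not on $n$ or $x$. Let $\mathcal U=\{j:\eta\le p_j\le1-\eta\}$.
Let $\theta\in[-1,1]$ be the average of $\sigma_j$ over $\mathcal U$ with
weights $I(p_j)$, or zero if $\mathcal U$ is empty. By
(\ref{eqn:variance}),
\[
Q:=\sum_{j\in\mathcal U}I(p_j)(\sigma_j-\theta)^2
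\ge\lambda W-2k\gamma-4NI(\eta).
\]
Put $d_j=(\sigma_j-\theta)I(p_j)/\sqrt{v'}$ for $j\in\mathcal U$, and
$d_j=0$ otherwise. Then
\[
\sum_jd_j=0,\qquad \sum_jd_j\sigma_j=\frac Q{\sqrt{v'}},\qquad
\sum_j\frac{d_j^2}{I(p_j)}=\frac Q{v'},\qquad |d_j|\le\frac1{\sqrt{v'}} .
\]
For $n$ larger than some $n_0(\eta)$ we have $|d_j|\le\eta/2$, so
$p+\xi d$ is feasible in the definition of $\Gamma_{v'}(x+\xi\sigma)$. The
fourth derivative of $I$ is bounded on $[\eta/2,1-\eta/2]$, and odd powers
of $\xi$ average to zero. Taylor's theorem gives
\begin{align*}
\E_\xi\,\Gamma_{v'}(x+\xi\sigma)
&\ge\sum_jp_jx_j+\frac Q{\sqrt{v'}}
+\sqrt{v'}\Big(W-\frac Q{2v'}\Big)-O(n^{-3/2})\\
&=\Gamma_v(x)-(\sqrt v-\sqrt{v'})\,W+\frac Q{2\sqrt{v'}}-O(n^{-3/2})\\
&\ge\Gamma_v(x)-\frac{2NI(\eta)}{\sqrt{v'}}-O(1/n),
\end{align*}
where the last line uses $\sqrt v-\sqrt{v'}\le\lambda/(2\sqrt{v'})$. The
final $n_0(\eta)$ iterations change the score by $O(1)$. Summing over $n$,
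\[
k\,\E\bar x_A(T)\ge\sqrt{\lambda T}\,NI(k/N)-4NI(\eta)\sqrt{T/\lambda}-O(\ln T).
\]
By (\ref{eqn:yao}) and Lemma~\ref{lemma:narrow},
$V_T(N,k)\ge\E\bar x_A(T)-2$. Divide by $\sqrt T$, let $T\to\infty$, and
then let $\eta\to0$. \qed

\end{document}
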